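# A SHARP THRESHOLD FOR FEATURE SELECTION FROM POSITIVE UNLABELLED MULTI-LABEL DATA WITH ARBITRARY BOUNDED PROPENSITY SCORES

Claude

*Autonomous unpublished manuscript*

In positive unlabelled multi-label data, each positive target variable is reported with an unknown, feature-dependent probability, called the propensity score. For a single target, bounds on this score leave a bias that no amount of data removes. We show that dependence between many targets can remove it. Suppose that the targets form a sparse logistic chain whose neighbouring members have conditional correlation at least $\lambda$. Let each propensity score be an arbitrary measurable function that varies by a factor of at most $\Gamma$. We prove that $\Gamma^*=(1+\lambda)/(1-\lambda)$ is a sharp threshold. Below it, false selections can be controlled at every sample size, and arbitrarily weak features are found once there are enough labels and observations. Above it, no rule with this control detects certain features of fixed strength, however many labels and observations are available. For $\Gamma^2<\Gamma^*$ we obtain polynomial rates for selection and classification, uniformly over all such propensity scores. For equicontinuous scores that depend on few features, the exponent of the rate is arbitrarily close to the parametric one.

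**Keywords:** positive and unlabelled data, multi-label classification, feature selection, propensity score, label dependence.

## 1. Introduction

**1.1. Problem description.** In positive unlabelled multi-label (PU-ML) learning, we wish to predict binary targets $y_1,\dots,y_K$ from features $\mathbf x=(x_1,\dots,x_p)$ and to find out which features matter. The training data contain only surrogates $s_k\le y_k$. A positive target is labelled with probability $e_k(\mathbf x)$, the propensity score, so that

$$P(s_k=1|\mathbf x)=e_k(\mathbf x)P(y_k=1|\mathbf x).\tag{1}$$

In medical records, for example, a feature may be associated with a diagnosis because it affects the disease, or because it affects the chance of being examined. Equation (1) does not separate these explanations.

Teisseyre (2022) proposed to replace $e_k$ by the midpoint of an interval containing it and to minimize a weighted, $\ell_{2,1}$-penalized risk. This performs well in experiments. However, the excess risk bound in that paper needs the exact weights, and the midpoint generally leaves a bias in every label. Better estimation of the propensity score is posed there as an open problem.

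We ask how much has to be known about the propensity score in the first place. Can crude bounds, with no parametric form, smoothness or sparsity, suffice to select the right features and to approach the Bayes risk?

**1.2. Related work.** Much of PU learning assumes a constant propensity score. This is the selected completely at random (SCAR) assumption (Elkan and Noto, 2008; Bekker and Davis, 2020). High-dimensional variable selection without selection bias was studied by Song and Raskutti (2020), and classifier chains for PU-ML data by Teisseyre (2021). Beyond SCAR, Coudray *et al.* (2022) prove risk bounds when the score is known at the labelled points. Other approaches restrict its arguments or its functional form (Bekker *et al.*, 2019; Gerych *et al.*, 2022; Furmańczyk *et al.*, 2023), or use additional confidence information (Kumagai *et al.*, 2026).

The closest results use label dependence to identify *constant* noise rates. Three conditionally independent measurements identify a hidden binary variable (Pearl and Tarsi, 1986; Allman *et al.*, 2009). Li *et al.* (2023) apply this principle to noisy multi-label data, and Katiyar *et al.* (2020) and Casanellas *et al.* (2021) study noisy tree models. These arguments require independent noise in different coordinates. They can be applied at each fixed $\mathbf x$, but this gives no finite-sample guarantee. Any estimator must pool different values of $\mathbf x$, and irregular propensity scores then act as a hidden common cause of all the surrogates.

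Bounding a hidden bias by a factor $\Gamma$ is standard in sensitivity analysis. Our threshold resembles the design sensitivity of Rosenbaum (2004), except that it applies to arbitrarily small effects. Zheng *et al.* (2022) use multiple outcomes to constrain confounding bias in a factor model.

We borrow several tools. The tests between convex sets in Section 4 follow Le Cam (1973) and Birgé (1983). The induction in Lemma 2 is of the kind used for lattice gases (Scott and Sokal, 2005). Lemma 3 hides randomness in a rough function, as in the works of Robins and Ritov (1997) and Shah and Peters (2020).

**1.3. Contribution.** We consider labels that form a Markov chain given $\mathbf x$, with neighbouring correlations at least $\lambda$ in absolute value. Put

$$\Gamma^*=\frac{1+\lambda}{1-\lambda},\qquad \delta(\Gamma)=\frac{\Gamma-1}{\Gamma+1}.$$

Here $\delta(\Gamma)$ is the relative half-width of an interval $[c,\Gamma c]$, and $\Gamma<\Gamma^*$ is equivalent to $\delta(\Gamma)<\lambda$.

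The main idea is that the errors of the midpoint approximation can be made to multiply along the chain. If two chains explain the same data, their dependence at distance $L$ can differ only by about $\delta^L$, for an appropriate half-width $\delta$. This holds even when the propensity scores are arbitrarily dependent at all distances. The true dependence is at least of order $\lambda^L$. For $\lambda>\delta$ it is therefore determined with a vanishing relative error, and it determines the posterior probabilities (Theorem 1).

This leads to a method for joint feature selection and classification with finite-sample guarantees (Theorem 2), and to our main result (Theorem 3):

- For $\Gamma<\Gamma^*$, false selections can be controlled uniformly over all propensity scores that vary by a factor of at most $\Gamma$. Under each such score, an effect of size $\varepsilon$ on a central label is eventually detected once $K$ exceeds a multiple of $\log(1/\varepsilon)$.
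- For $\Gamma>\Gamma^*$, this is impossible, and the minimax excess Hamming risk is bounded away from zero for all $n$ and $K$.
- For $\Gamma^2<\Gamma^*$, the rates are polynomial and uniform, and the required sample size is logarithmic in $p$.

For example, $\lambda=0.6$ gives $\Gamma^*=4$. To our knowledge, neither the threshold nor uniform consistency under such weak conditions on the propensity scores has been shown before. The results are statistical, and the method uses exhaustive search.

Section 2 sets out the model. Section 3 proves the stability theorem and Section 4 analyzes the method. Section 5 establishes the threshold, and Section 6 concludes.

## 2. Positive unlabelled learning with dependent labels

**2.1. Background.** Let $\mathbf x\in\mathcal X=[-1,1]^p$ have distribution $P_X$. Given $(\mathbf x,\mathbf y)$, the surrogates are independent, with $P(s_k=1|\mathbf x,\mathbf y)=y_ke_k(\mathbf x)$. We observe $n$ independent copies $(\mathbf x^{(i)},\mathbf s^{(i)})$.

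The targets follow a first-order logistic classifier chain,

$$P(y_k=1|y_1,\dots,y_{k-1},\mathbf x)=\sigma(a_k^T\mathbf x+b_{k,y_{k-1}}),\qquad y_0=0,$$

where $\sigma$ is the logistic function. Feature $j$ is relevant if $a_{kj}\ne0$ for some $k$, and $T$ denotes the set of relevant features. Fix $\Lambda>0$ and $1\le d\le p$. Let $\mathcal M$ be the class of models with $|T|\le d$ and $\|a_k\|_1+|b_{ku}|\le\Lambda$ for all $k$ and $u\in\{0,1\}$. For $\lambda\in(0,1)$, let $\mathcal M_\lambda\subseteq\mathcal M$ consist of the models with $|\mathrm{corr}(y_{k-1},y_k|\mathbf x)|\ge\lambda$ for all $k\ge2$ and all $\mathbf x$.

Fix $0<\tau\le\sigma(-\Lambda)$. All propensity scores take values in $[\tau,1]$. Let $\mathcal E_\Gamma$ be the class of all measurable $e=(e_1,\dots,e_K)$ with

$$\sup_{\mathbf x}e_k(\mathbf x)\le\Gamma\inf_{\mathbf x}e_k(\mathbf x),\qquad k=1,\dots,K.$$

The levels of the scores are unknown and may differ between labels. The case $\Gamma=1$ is SCAR.

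A selection rule $\hat T$ is *valid at level $\alpha$* if $P(\hat T\subseteq T)\ge1-\alpha$ for every $P_X$, every model in $\mathcal M$ and every $e\in\mathcal E_\Gamma$. To detect features we need a non-degenerate design: for some $\mu>0$,

$$E|u^T\mathbf x+u_0|\ge\mu\|u\|_\infty\quad\text{for all }u_0\in\mathbb R\text{ and all }u\text{ with at most }2d\text{ non-zero entries.}\tag{2}$$

The uniform distribution on $\mathcal X$ satisfies (2) with $\mu=1/2$.

With $q_k(\mathbf x)=P(y_k=1|\mathbf x)$, the excess Hamming risk of a classifier $\hat{\mathbf y}$ over the Bayes classifier is

$$\mathrm{Ex}(\hat{\mathbf y})=\frac1K\sum_{k=1}^KE_{\mathbf x}\Big[|2q_k(\mathbf x)-1|\;I\big(\hat y_k(\mathbf x)\ne I(q_k(\mathbf x)>1/2)\big)\Big].$$

The *depth* of label $k$ is $\ell_k=\min(k-1,K-k)$. For a vector $z$, we write $z_S=\prod_{k\in S}z_k$. The total variation distance is $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$.

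**2.2. Chains with random propensity scores.** We now fix $\mathbf x$ and omit it. A *chain* is the law $Q$ of a Markov chain $y_1,\dots,y_K$ whose initial and transition probabilities lie in $[\tau,1-\tau]$. Write

$$q_k=P(y_k=1),\quad q(S)=Ey_S,\quad f_{ku}=P(y_k=1|y_{k-1}=u),\quad R_{ij}=\frac{Ey_iy_j}{q_iq_j},$$

with $f_{10}=f_{11}=q_1$. Primes refer to a second chain $Q'$, and

$$\Delta_k(Q,Q')=|q_k-q_k'|+|f_{k0}-f'_{k0}|+|f_{k1}-f'_{k1}|.$$

We have $q(S)\ge\tau^{|S|}$ and $\tau\le R_{ij}\le1/\tau$. The Markov property gives

$$q(S)=\prod_{k\in S}q_k\prod_{i<j\text{ consecutive in }S}R_{ij}.\tag{3}$$

Let $\lambda_k=\mathrm{corr}(y_{k-1},y_k)$ and $\omega_k=\sqrt{(1-q_k)/q_k}$. Correlations multiply along a binary Markov chain, so

$$U_{ij}:=R_{ij}-1=\omega_i\omega_j\prod_{i<k\le j}\lambda_k,\qquad i\le j.\tag{4}$$

This yields the classical identity

$$U_{i'j'}U_{ij}=U_{ij'}U_{i'j},\qquad i\le i'\le j'\le j.\tag{5}$$

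For $c\in[\tau,1]^K$, let $\mathcal P_\Gamma(Q,c)$ be the set of laws of $\mathbf s$ obtained when $\mathbf y\sim Q$ and the propensity vector $e$ is *random*, independent of $\mathbf y$, with

$$c_k\le e_k\le\min(1,\Gamma c_k),\qquad k=1,\dots,K.$$

The coordinates of $e$ may be arbitrarily dependent. The conditional law of $\mathbf s$ given $e$ is affine in each $e_k$, so $\mathcal P_\Gamma(Q,c)$ is a convex polytope. Each of its elements is determined by the moments

$$Es_S=q(S)\,Ee_S.\tag{6}$$

## 3. Recovering the true posterior probabilities

The following lemma shows how the errors multiply. Below, $\|\cdot\|$ is the $L^2$ norm.

**Lemma 1.** *Let $0\le\delta<\rho<1$ and $\vartheta=\sqrt{\rho^2-\delta^2}$. Let $g,t_1,\dots,t_L$ be random variables with $g\in L^2$, $Eg=1$ and $|t_j-1|\le\delta$. Suppose that the numbers $r_1,\dots,r_L$ satisfy*

$$|E[(g-r_{\min B})t_B]|\le\varepsilon\quad\text{for all non-empty }B\subseteq\{1,\dots,L\}.\tag{7}$$

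*Then*

$$|r_L-1|\le\frac{\rho^L\|g-1\|+\varepsilon(4\rho/\vartheta)^L}{(1-\rho)^2}.$$

*Proof.* Let $\zeta_1,\dots,\zeta_L$ be independent uniform signs, independent of everything else, and put $\tilde t_j=t_j+\vartheta\zeta_j$. Then (7) also holds for $\tilde t$. For $0\le j\le L$, let $\mathcal V_j$ be the span of the monomials $\tilde t_B$ with $B\subseteq\{j+1,\dots,L\}$. Each $\mathcal V_j$ contains the constants.

We first show that every $\phi=\sum_B\phi_B\tilde t_B\in\mathcal V_j$ satisfies

$$\sum_B|\phi_B|\le(4/\vartheta)^{L-j}\|\phi\|.\tag{8}$$

This is clear for $j=L$. For $j<L$, write $\phi=\psi_0+\tilde t_{j+1}\psi_1$ with $\psi_0,\psi_1\in\mathcal V_{j+1}$. Averaging over $\zeta_{j+1}$ gives

$$\|\phi\|^2=\|\psi_0+t_{j+1}\psi_1\|^2+\vartheta^2\|\psi_1\|^2.$$

Hence $\|\psi_1\|\le\|\phi\|/\vartheta$ and $\|\psi_0\|\le\|\phi\|+2\|\psi_1\|\le3\|\phi\|/\vartheta$. Downward induction proves (8).

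Let $g_j$ be the orthogonal projection of $g-1$ onto $\mathcal V_j$. It has mean zero. Put

$$N_j=\|g_j\|,\qquad u_j=r_j-1,\qquad\varepsilon_j=\varepsilon(4/\vartheta)^{L-j}.$$

For $j\ge1$, the projection of $g-r_j$ onto $\mathcal V_j$ is $\phi=g_j-u_j$. Therefore

$$\|\phi\|^2=E[(g-r_j)(1-\tilde t_j)\phi]+E[(g-r_j)\tilde t_j\phi].$$

Every monomial in $\tilde t_j\phi$ has smallest index $j$. By (7) and (8), the second term is at most $\varepsilon_j\|\phi\|$. In the first term, $(1-\tilde t_j)\phi$ belongs to $\mathcal V_{j-1}$, so we may replace $g-r_j$ by its projection $g_{j-1}-u_j$. Moreover,

$$\|(1-\tilde t_j)\phi\|^2=E\big[((1-t_j)^2+\vartheta^2)\phi^2\big]\le\rho^2\|\phi\|^2.$$

The Cauchy–Schwarz inequality now gives

$$\sqrt{N_j^2+u_j^2}\le\rho\sqrt{N_{j-1}^2+u_j^2}+\varepsilon_j.\tag{9}$$

Squaring (9), we obtain

$$N_j^2\le(\rho N_{j-1}+\varepsilon_j)^2+2\rho\varepsilon_j|u_j|-(1-\rho^2)u_j^2\le(\rho N_{j-1}+\varepsilon_j)^2+\frac{\rho^2\varepsilon_j^2}{1-\rho^2}.$$

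It follows that $N_j\le\rho N_{j-1}+\varepsilon_j/(1-\rho)$. Using (9) for $j=L$ and then iterating this bound,

$$(1-\rho)|u_L|\le\rho N_{L-1}+\varepsilon_L\le\rho^LN_0+\frac{\varepsilon}{1-\rho}\sum_{j=1}^L(4\rho/\vartheta)^{L-j}.$$

Since $N_0\le\|g-1\|$ and $4\rho/\vartheta\ge4$, the lemma follows. ∎

We apply the lemma to two competing explanations of the data, with factors $\Gamma_0,\Gamma\ge1$. Assume that $\Gamma_0\Gamma<\Gamma^*$. Put $\delta=\delta(\Gamma_0\Gamma)$, choose any $\rho\in(\delta,\lambda)$, and define

$$\gamma=\frac\rho\lambda,\qquad D=\frac{4\rho}{\tau^4\sqrt{\rho^2-\delta^2}},\qquad\kappa=\frac{\log(1/\gamma)}{\log(1/\gamma)+2\log(D/\lambda)}.\tag{10}$$

Both $\gamma$ and $\kappa$ lie in $(0,1)$.

**Theorem 1.** *Let $\Gamma_0\Gamma<\Gamma^*$. Let $Q$ be a chain with $|\lambda_k|\ge\lambda$ for all $k\ge2$, and let $Q'$ be any chain. For all $c,c'\in[\tau,1]^K$, all $P\in\mathcal P_{\Gamma_0}(Q,c)$ and $P'\in\mathcal P_\Gamma(Q',c')$, and every $k$,*

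$$\Delta_k(Q,Q')\le C\big(\|P-P'\|_{TV}^{\kappa}+\gamma^{\ell_k}\big),$$

*where $C$ depends only on $\tau$, $\lambda$ and $\rho$.*

*Proof.* Put $v=\|P-P'\|_{TV}$. Constants in this proof depend only on $\tau,\lambda,\rho$.

*Step 1: long-range dependence.* We claim that

$$|U_{ij}-U'_{ij}|\le C_0\big(\rho^{j-i}+vD^{j-i}\big),\qquad i<j.\tag{11}$$

Let $e$ and $e'$ be propensity vectors generating $P$ and $P'$, realized independently on one probability space. Write $m(S)=Ee_S$ and $M(S)=q(S)m(S)$, and similarly with primes. By (6), $|M(S)-M'(S)|\le v$. We abbreviate $\{i\}$ to $i$ and $\{i\}\cup B$ to $iB$.

The product $e_ke_k'$ lies in $[c_kc_k',\Gamma_0\Gamma c_kc_k']$. Let $\bar t_k\ge\tau^2$ be the midpoint of this interval, and put $t_k=e_ke_k'/\bar t_k$. Then $|t_k-1|\le\delta$. Fix $i<j$ and define

$$\tilde E[\,\cdot\,]=\frac{E[e_i\,\cdot\,]}{m(i)},\qquad g=\frac{e_i'/m'(i)}{e_i/m(i)},\qquad r_l=\frac{R_{il}}{R'_{il}}\quad(i<l\le j).$$

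Then $\tilde E$ is an expectation, $\tilde Eg=1$ and $|g-1|\le\tau^{-2}$.

Let $B\subseteq\{i+1,\dots,j\}$ have smallest element $l$. By (3), $q(iB)=q_iq(B)R_{il}$, and likewise for $Q'$. Hence

$$\begin{aligned}\tilde E[(g-r_l)t_B]&=\frac1{\bar t_B}\left(\frac{m(B)m'(iB)}{m'(i)}-r_l\,\frac{m(iB)m'(B)}{m(i)}\right)\\&=\frac{M(i)M(B)M'(iB)-M'(i)M'(B)M(iB)}{\bar t_B\,q(B)\,q'(B)\,R'_{il}\,M(i)\,M'(i)}.\end{aligned}$$

The numerator is at most $3v$ in absolute value. The denominator is at least $\tau^{4(j-i)+5}$. Lemma 1, applied under $\tilde E$ to $t_{i+1},\dots,t_j$, gives

$$|r_j-1|\le(1-\rho)^{-2}\big(\tau^{-2}\rho^{j-i}+3\tau^{-5}vD^{j-i}\big).$$

Since $|U_{ij}-U'_{ij}|=R'_{ij}|r_j-1|$, this proves (11).

*Step 2: local parameters.* Let $L$ be the largest integer in $[0,\ell_k]$ with $v(D/\lambda)^{2L}\le\gamma^L$. By (10), this inequality is equivalent to $v^\kappa\le\gamma^L$. Thus either $L=\ell_k$ or $\gamma^{L+1}<v^\kappa$, and it suffices to show that $\Delta_k\le C\gamma^L$. Since $\Delta_k\le3$, we may assume that $L\ge2$.

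Put $i=k-L$ and $j=k+L$, and take $i'\le j'$ in $\{k-1,k\}$. In each of the pairs $(i,j')$, $(i',j)$ and $(i,j)$, the indices differ by some $h\in[L-1,2L]$. By (4), the corresponding $|U|$ is at least $\tau\lambda^h$. By (11), for each of these pairs,

$$|U'/U-1|\le C_0\tau^{-1}\big(\gamma^{L-1}+v(D/\lambda)^{2L}\big)\le C_1\gamma^L.$$

If $C_1\gamma^L>1/2$, there is nothing to prove. Otherwise $U'_{ij}\ne0$. Applying (5) to both chains and using $|U_{i'j'}|\le1/\tau$, we get $|U_{i'j'}-U'_{i'j'}|\le C_2\gamma^L$. Finally, in each chain,

$$q_l=\frac1{1+U_{ll}},\qquad f_{k1}=q_k(1+U_{k-1,k}),\qquad f_{k0}=\frac{q_k-q_{k-1}f_{k1}}{1-q_{k-1}}.$$

All quantities here are bounded and all denominators are at least $\tau$. Hence $\Delta_k\le C\gamma^L$. ∎

The proof uses only the Markov property along one path. Theorem 1 therefore applies to any path in a known label tree, provided the labels on the path satisfy its assumptions. It also applies to an induced path in a Markov network with a known graph, after conditioning on $s_l=1$ for all outside neighbours $l$ of the path. This event forces $y_l=1$, keeps $\mathbf y$ and $e$ independent, and only reweights the law of $e$. The quantities recovered are then conditional ones. Conditioning on non-zero observations was used in a related way by Dai *et al.* (2024).

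## 4. Method: Minimizing a worst-case empirical risk

The method uses two finite families $\mathcal C$ and $\mathcal C_0$ of measurable functions $\mathcal X\to[\tau,1]$, with factors $\Gamma$ and $\Gamma_0$. The first family expresses what is assumed:

$$\text{there is }c\in\mathcal C^K\text{ such that }c_k(\mathbf x)\le e_k(\mathbf x)\le\Gamma c_k(\mathbf x)\text{ for all }k,\mathbf x.\tag{12}$$

It may consist of constants, or of a grid of logistic propensity models that are allowed to be wrong by the factor $\Gamma$. The second family determines where the method has power. Its quality is measured by

$$\pi=\min_{c\in\mathcal C_0^K}P_X\big(e_k(\mathbf x)\notin[c_k(\mathbf x),\Gamma_0c_k(\mathbf x)]\text{ for some }k\big).\tag{13}$$

Under (12), the choice $\mathcal C_0=\mathcal C$, $\Gamma_0=\Gamma$ gives $\pi=0$.

For $\theta\in\mathcal M$, let $Q^\theta_{\mathbf x}$ be its chain at $\mathbf x$ and $T(\theta)$ its set of relevant features. Let $\mathcal N\subseteq\mathcal M$ consist of the models whose parameters are integer multiples of $1/(nKd)$. Then

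$$\log|\mathcal N|\le d\log p+K(d+2)\log(1+2\Lambda nKd).\tag{14}$$

Put $\mathcal H=\mathcal N\times\mathcal C^K$ and $\mathcal H_0=\mathcal N\times\mathcal C_0^K$.

For $h=(\theta,c)\in\mathcal H$ and $h'=(\theta',c')\in\mathcal H_0$, let $v_{hh'}(\mathbf x)$ be the total variation distance between the polytopes

$$\mathcal P=\mathcal P_\Gamma(Q^\theta_{\mathbf x},c(\mathbf x)),\qquad\mathcal P'=\mathcal P_{\Gamma_0}(Q^{\theta'}_{\mathbf x},c'(\mathbf x)).$$

By the minimax theorem, some $\varphi:\{0,1\}^K\to[0,1]$ satisfies

$$\min_{P'\in\mathcal P'}E_{P'}\varphi-\max_{P\in\mathcal P}E_P\varphi=v_{hh'}(\mathbf x).$$

Such a $\varphi$ solves a finite linear program. We take the lexicographically smallest solution, which is measurable in $\mathbf x$. Define the loss

$$l_{hh'}(\mathbf x,\mathbf s)=\varphi(\mathbf s)-\max_{P\in\mathcal P}E_P\varphi\in[-1,1].$$

Its conditional mean is at most zero on $\mathcal P$ and at least $v_{hh'}(\mathbf x)$ on $\mathcal P'$. For $\alpha\in(0,1)$, put

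$$\hat R(h)=\max_{h'\in\mathcal H_0}\frac1n\sum_{i=1}^nl_{hh'}(\mathbf x^{(i)},\mathbf s^{(i)}),\qquad\xi=\sqrt{\frac2n\log\frac{|\mathcal H|+|\mathcal H_0|}{\alpha}}.$$

We retain the set $\hat{\mathcal H}=\{h\in\mathcal H:\hat R(h)\le2\xi\}$ and select the features that every retained model uses:

$$\hat T=\bigcap_{(\theta,c)\in\hat{\mathcal H}}T(\theta).$$

If $\hat{\mathcal H}$ is empty, we set $\hat T=\emptyset$. The classifier $\hat{\mathbf y}$ thresholds at $1/2$ the marginal probabilities of a minimizer of $\hat R$.

**Theorem 2.** *Assume that the true model $\theta^*$ belongs to $\mathcal M$ and that (12) holds. With probability at least $1-\alpha$, the following statements hold simultaneously.*

*(a) $\hat T\subseteq T$.*

*(b) Suppose that $\theta^*\in\mathcal M_\lambda$ and $\Gamma_0\Gamma<\Gamma^*$. With $\gamma,\kappa$ as in (10), put $\beta_k=(\xi+\pi)^\kappa+\gamma^{\ell_k}$. Then, for all $(\theta,c)\in\hat{\mathcal H}$ and all $k$,*

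$$E_{\mathbf x}\Delta_k(Q^{\theta^*}_{\mathbf x},Q^\theta_{\mathbf x})\le C\beta_k,\qquad\text{and}\qquad\mathrm{Ex}(\hat{\mathbf y})\le C\big((\xi+\pi)^\kappa+1/K\big).$$

*(c) If (2) holds in addition to the assumptions of (b), then $\hat T$ contains every $j$ such that $|a^*_{kj}|>C\beta_k/\mu$ for some $k$.*

*The constant $C$ depends only on $\tau$, $\lambda$ and $\rho$.*

*Proof.* Round the parameters of $\theta^*$ towards zero to obtain $\bar\theta\in\mathcal N$. Then $T(\bar\theta)\subseteq T$. Each transition probability changes by at most $(d+1)/(4nKd)$. Coupling the two chains step by step gives

$$\|Q^{\theta^*}_{\mathbf x}-Q^{\bar\theta}_{\mathbf x}\|_{TV}\le1/n\le\xi.\tag{15}$$

The same bound holds for the resulting laws of $\mathbf s$ under any common propensity vector, random or not.

Let $c^*$ satisfy (12) and let $c^0$ attain (13). Put $h^*=(\bar\theta,c^*)$ and $h^0=(\bar\theta,c^0)$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$:

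- for every $h'\in\mathcal H_0$, the sample mean of $l_{h^*h'}$ is at most $El_{h^*h'}+\xi$;
- for every $h\in\mathcal H$, the sample mean of $l_{hh^0}$ is at least $El_{hh^0}-\xi$.

We work on this event.

By (12) and (15), the true law of $\mathbf s$ given $\mathbf x$ is within $\xi$ of the polytope of $h^*$. Hence $El_{h^*h'}\le\xi$ for all $h'$, and $\hat R(h^*)\le2\xi$. This proves (a). It also shows that the minimizers of $\hat R$ belong to $\hat{\mathcal H}$.

Let $h=(\theta,c)\in\hat{\mathcal H}$, so that $El_{hh^0}\le3\xi$. Outside the exceptional set in (13), the true conditional law is within $\xi$ of the polytope of $h^0$, so $E[l_{hh^0}|\mathbf x]\ge v_{hh^0}(\mathbf x)-\xi$. On the exceptional set, $l_{hh^0}\ge-1\ge v_{hh^0}(\mathbf x)-2$. Consequently,

$$E_{\mathbf x}v_{hh^0}(\mathbf x)\le4\xi+2\pi.$$

By (15), the distance between $\mathcal P_{\Gamma_0}(Q^{\theta^*}_{\mathbf x},c^0(\mathbf x))$ and $\mathcal P_\Gamma(Q^\theta_{\mathbf x},c(\mathbf x))$ is at most $v_{hh^0}(\mathbf x)+\xi$. Theorem 1 and Jensen's inequality give the first bound in (b). The excess risk of a plug-in classifier for label $k$ is at most $2E_{\mathbf x}\Delta_k$. Since $\sum_k\gamma^{\ell_k}\le2/(1-\gamma)$, the second bound follows.

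The logit function is $(2/\tau)$-Lipschitz on $[\tau,1-\tau]$. Applying it to $f_{k0}$ and using (2), we obtain

$$\mu\|a_k^*-a_k\|_\infty\le E\big|(a_k^*-a_k)^T\mathbf x+b^*_{k0}-b_{k0}\big|\le(2/\tau)E_{\mathbf x}\Delta_k.$$

After enlarging $C$, every coefficient satisfying the condition in (c) is therefore non-zero in every retained model. ∎

When $\mathcal C_0=\mathcal C$ and $\Gamma_0=\Gamma$, the same proof allows the propensity scores to depend also on an unobserved variable, such as the diligence of an annotator. It suffices that this variable is independent of $\mathbf y$ given $\mathbf x$ and that the bounds (12) hold.

The next result shows that little regularity is needed for an almost parametric rate. Any positive correlation is then sufficient.

**Corollary 1.** *Suppose that each $e_k$ depends on at most $d_0$ unknown features and has a given modulus of continuity $w$ in the maximum norm. For all $\lambda,\varepsilon\in(0,1)$, the method can be tuned so that Theorem 2 applies with*

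$$\pi=0,\qquad\kappa\ge1-\varepsilon,\qquad\gamma\le\varepsilon,\qquad\log|\mathcal C|=\log|\mathcal C_0|\le d_0\log p+C',$$

*where $C'$ depends only on $w,d_0,\tau,\lambda,\varepsilon$.*

*Proof.* If $\delta\le\rho/2$ in (10), then $D\le5\tau^{-4}$. Hence a sufficiently small $\rho$ gives $\kappa\ge1-\varepsilon$ and $\gamma\le\varepsilon$. Choose $\Gamma=\Gamma_0>1$ with $\delta(\Gamma^2)\le\rho/2$, and put $\eta=(\Gamma-1)\tau/2$. Partition $[-1,1]^{d_0}$ into cubes so small that a function with modulus $w$ varies by at most $\eta$ on each. Let $\mathcal C=\mathcal C_0$ consist of the functions of $d_0$ features that are constant on these cubes, with values in $\{\tau,\tau+\eta,\tau+2\eta,\dots\}\cap[\tau,1]$. This family has the stated size. For each $k$ it contains a function $c_k$ with $c_k\le e_k\le c_k+2\eta\le\Gamma c_k$. ∎

For small $\varepsilon$, labels of depth at least $\log n$ are thus learned with error $O(n^{-1/2+\varepsilon})$, up to a factor polynomial in $K$, $d$ and $\log p$. The partition in the proof does not depend on $n$, so the propensity scores are never estimated consistently.

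## 5. The threshold

We first prove a converse to Lemma 1: bounded propensity scores can produce any small distortion that decays at a rate below $\delta$.

**Lemma 2.** *For $0<\rho<\delta<1$, there is $\varepsilon_1>0$, independent of $K$, with the following property. If*

$$|r_k-1|\le\varepsilon_1\quad\text{for all }k,\qquad|r_{ij}-1|\le\varepsilon_1\rho^{j-i}\quad\text{for all }i<j,\tag{16}$$

*then there is a random vector $t\in\{1/(1+\delta),\,1/(1-\delta)\}^K$ such that, for all $S$,*

$$Et_S=r(S):=\prod_{k\in S}r_k\prod_{i<j\text{ consecutive in }S}r_{ij}.$$

*Its probabilities are polynomials in the numbers $r_k$ and $r_{ij}$.*

*Proof.* There is a unique signed measure on this set with moments $r(S)$, and its total mass is $r(\emptyset)=1$. We must show that it is non-negative.

For $\eta\in\{-\delta,\delta\}^K$, the indicator of the point $(1/(1+\eta_k))_k$ is

$$\prod_k\frac{1+\eta_k}{2\eta_k}\big(1-(1-\eta_k)t_k\big).$$

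The mass of this point is therefore $Z_K\prod_k(1+\eta_k)/(2\eta_k)$, where

$$Z_j=\sum_{S\subseteq\{1,\dots,j\}}(-1)^{|S|}r(S)\prod_{k\in S}(1-\eta_k),\qquad Z_0=1.$$

Put $z_j=(1-\eta_j)r_j$. Grouping the sets that contain $j$ by their second largest element gives

$$Z_j-Z_{j-1}=-z_j\Big(1+\sum_{i<j}r_{ij}(Z_i-Z_{i-1})\Big).$$

Since $1+\sum_{i<j}(Z_i-Z_{i-1})=Z_{j-1}$, this becomes

$$Z_j=(1-z_j)Z_{j-1}-z_j\sum_{i<j}(r_{ij}-1)(Z_i-Z_{i-1}).\tag{17}$$

Let $\rho_1=(\rho+\delta)/2$. We show by induction that $|Z_j/Z_{j-1}-\eta_j|\le\delta-\rho_1$. If this holds for all smaller indices, the corresponding ratios are at least $\rho_1$ in absolute value. Thus $Z_{j-1}\ne0$ and

$$|Z_i-Z_{i-1}|\le2\rho_1^{-(j-i)}|Z_{j-1}|,\qquad i<j.$$

For $\varepsilon_1\le1$ we have $|z_j|\le4$ and $|1-z_j-\eta_j|\le2\varepsilon_1$. By (17),

$$|Z_j/Z_{j-1}-\eta_j|\le2\varepsilon_1+8\varepsilon_1\sum_{m\ge1}(\rho/\rho_1)^m,$$

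which is at most $\delta-\rho_1$ for small $\varepsilon_1$. This completes the induction. Each ratio $Z_j/Z_{j-1}$ has the sign of $\eta_j$, so every mass is positive. ∎

Suppose that $\Gamma>1$ and $\Gamma\tau\le1$. Put $\delta=\delta(\Gamma)$ and $\bar e=(1+\delta)\tau$. The vector $\bar e\,t$ then takes values in $\{\tau,\Gamma\tau\}^K$. By (3), (6) and Lemma 2, we have the following fact.

> **(M)** If $r_k=q_k/q_k'$ and $r_{ij}=R_{ij}/R'_{ij}$ satisfy (16), then the chain $Q'$ with the random propensity vector $\bar e\,t$ gives the same law of $\mathbf s$ as the chain $Q$ with constant propensity scores $\bar e$.

Next, we replace the random propensity vector by ordinary functions of $\mathbf x$.

**Lemma 3.** *Let $P_X$ have no atoms, let $\Gamma\tau\le1$, and let $\nu_{\mathbf x}$ be a measurable family of distributions on $\{\tau,\Gamma\tau\}^K$. Consider $n$ observations from a model $\theta'$, each with its own propensity vector drawn from $\nu_{\mathbf x}$. Their joint law is a total variation limit of finite mixtures of the laws of $n$ observations from $(\theta',e)$ with $e\in\mathcal E_\Gamma$.*

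*Proof.* Given $\eta>0$, partition $\mathcal X$ into finitely many cells of probability at most $\eta$, on each of which $\nu_{\mathbf x}$ varies by at most $\eta$ in total variation. Choose a point in each cell. Independently for each cell, draw a vector from the distribution at that point, and let $e$ equal this vector on the whole cell. Then $e\in\mathcal E_\Gamma$.

With probability at least $1-n^2\eta$, the feature vectors fall into different cells. Given such feature vectors, the values $e(\mathbf x^{(i)})$ are independent, with laws within $\eta$ of $\nu_{\mathbf x^{(i)}}$. The total variation error is at most $(n^2+n)\eta$, which tends to zero with $\eta$. ∎

We can now prove the main result.

**Theorem 3.** *Let $\Gamma>1$ and $\alpha\in(0,1)$. Below, $C,\kappa,\varepsilon>0$ and $\gamma\in(0,1)$ depend only on $\lambda,\Gamma,\Lambda,\tau,\mu$.*

*(i) Let $\Gamma<\Gamma^*$. There is a selection rule, valid at level $\alpha$ for every $n$, with the following property. For every model in $\mathcal M_\lambda$, every $e\in\mathcal E_\Gamma$ and every $P_X$ satisfying (2), with probability tending to one as $n\to\infty$,*

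$$\{j:|a_{kj}|>C\gamma^{\ell_k}\text{ for some }k\}\subseteq\hat T\subseteq T.$$

*(ii) Let $\Gamma^2<\Gamma^*$, and put*

$$\xi_n=\sqrt{\frac{d\log p+Kd\log(2nKd)+\log(1/\alpha)}{n}}.$$

*There are a valid selection rule and a classifier such that, for every $n$ and all models, propensity scores and designs as in (i), with probability at least $1-\alpha$,*

$$\{j:|a_{kj}|>C(\xi_n^\kappa+\gamma^{\ell_k})\text{ for some }k\}\subseteq\hat T\subseteq T,\qquad\mathrm{Ex}(\hat{\mathbf y})\le C(\xi_n^\kappa+1/K).$$

*(iii) Let $\Gamma>\Gamma^*$. Assume that $\Gamma\tau\le1$, $\Lambda>\log\Gamma^*$ and $P_X$ has no atoms. For all $n$ and $K$, there is a model in $\mathcal M_\lambda$ with $a_{k1}=\varepsilon$ for every $k$, together with constant propensity scores, under which every valid rule selects feature 1 with probability at most $\alpha$. Moreover, every learning algorithm satisfies*

$$\sup_{\theta\in\mathcal M_\lambda,\;e\in\mathcal E_\Gamma}E\,\mathrm{Ex}(\hat{\mathbf y})\ge\varepsilon.$$

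The side conditions on $\tau$ and $\Lambda$ in (iii) ensure that the classes allow variation by the factor $\Gamma$ and correlations above $\lambda$.

*Proof.* For $\Gamma_1>1$, let $\mathcal G=\{\tau,\tau\Gamma_1,\tau\Gamma_1^2,\dots\}\cap[\tau,1]$. Let $\mathcal C$ consist of the constant functions with values in $\mathcal G$. Rounding $\inf e_k$ down to $\mathcal G$ shows that every $e\in\mathcal E_\Gamma$ satisfies (12) with the factor $\Gamma_1\Gamma$. We run the method with this family and factor. It is valid by Theorem 2(a), whatever the second family is.

(i) Choose $\Gamma_1$ with $\Gamma_1^2\Gamma<\Gamma^*$, put $\Gamma_0=\Gamma_1$, and use the level $\alpha/n$. Let $\mathcal C_0$ consist of the $\mathcal G$-valued functions that are constant on the cubes of the $m_n$-th dyadic partition of $\mathcal X$. Let $m_n\to\infty$ so slowly that $\xi\to0$.

Fix $e$ and round each value $e_k(\mathbf x)$ down to $\mathcal G$. This gives measurable functions $c_k$ with finitely many values and $c_k\le e_k\le\Gamma_1c_k$. Every Borel set can be approximated in $P_X$-measure by finite unions of dyadic cubes. Hence each $c_k$ agrees with a member of $\mathcal C_0$ outside a set whose probability tends to zero. Thus $\pi\to0$, and Theorem 2(c) gives the claim.

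(ii) Choose $\Gamma_1$ with $(\Gamma_1\Gamma)^2<\Gamma^*$, and take $\mathcal C_0=\mathcal C$ and $\Gamma_0=\Gamma_1\Gamma$. Then $\pi=0$, and $\xi\le C\xi_n$ by (14). Theorem 2 gives the claim.

(iii) Choose $\lambda<\lambda_0<\rho<\delta(\Gamma)$ such that $b:=\log\frac{1+\lambda_0}{1-\lambda_0}<\Lambda$. Let $\theta^0$ be the model with all $a_k=0$, $b_{10}=b_{11}=0$, and $b_{k1}=-b_{k0}=b$ for $k\ge2$. It has $q_k=1/2$ and $\lambda_k=\lambda_0$.

Consider any chain whose probabilities $f_{ku}$ are within $\varepsilon$ of those of $\theta^0$. Then $|q_k-1/2|\le\varepsilon+\lambda_0|q_{k-1}-1/2|$. For small $\varepsilon$, it follows that $q_k$, $\omega_k$ and $\lambda_k$ are within $C_1\varepsilon$ of $1/2$, $1$ and $\lambda_0$, uniformly in $k$ and $K$. By (4), with $m=j-i$,

$$|R_{ij}-1-\lambda_0^m|\le C_2\,\varepsilon\,m(\lambda_0+C_1\varepsilon)^{m-1}\le C_3\,\varepsilon\rho^m.$$

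We can therefore fix $\varepsilon>0$, independent of $K$, such that all these chains have $\lambda_k\ge\lambda$ and any two of them satisfy the assumption of (M). We also take $\varepsilon$ small enough for the models below to belong to $\mathcal M$.

Let $\theta$ be $\theta^0$ with $a_{k1}=\varepsilon$ for all $k$. Apply (M) at each $\mathbf x$ with $Q=Q^\theta_{\mathbf x}$ and $Q'=Q^{\theta^0}_{\mathbf x}$. The resulting distributions of the propensity vector are measurable in $\mathbf x$ by Lemma 2. By Lemma 3, the law of the sample under $(\theta,\bar e)$ is a limit of mixtures of its laws under $(\theta^0,e)$, $e\in\mathcal E_\Gamma$. Under each of the latter, $T=\emptyset$, so a valid rule selects feature 1 with probability at most $\alpha$. The same bound therefore holds under $(\theta,\bar e)$.

For classification, let $\theta^+$ and $\theta^-$ have no relevant features, $q_k=1/2\pm\varepsilon$ and $\lambda_k=\lambda_0$. Their transition probabilities are $f_{ku}=(1-\lambda_0)(1/2\pm\varepsilon)+\lambda_0u$ for $k\ge2$, which are within $\varepsilon$ of those of $\theta^0$. The excess risks of any classifier under $\theta^+$ and $\theta^-$ add up to $2\varepsilon$. By (M) and Lemma 3, the law of the sample under $(\theta^+,\bar e)$ is a limit of mixtures of its laws under $(\theta^-,e)$. Hence

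$$E_{\theta^+,\bar e}\,\mathrm{Ex}(\hat{\mathbf y})+\sup_{e\in\mathcal E_\Gamma}E_{\theta^-,e}\,\mathrm{Ex}(\hat{\mathbf y})\ge2\varepsilon,$$

which proves the claim. ∎

Finally, both terms in Theorem 1 are necessary below the threshold.

**Proposition 1.** *Let $0<\rho<\delta(\Gamma)<\lambda<1-2\tau$ and $\Gamma\tau\le1$. Let $Q$ be the chain with all $q_k=1/2$ and $\lambda_k=\lambda$, and let $P$ be the law of $\mathbf s$ under constant propensity scores $\bar e$. There is $c_0>0$, independent of $K$, such that for all $k\ge2$ and integers $L\ge0$, some chain $Q'$ and some $P'\in\mathcal P_\Gamma(Q',(\tau,\dots,\tau))$ satisfy*

$$|q_k-q_k'|\ge c_0(\rho/\lambda)^L,\qquad\|P-P'\|_{TV}\le\rho^L.$$

*If $L\ge K-k$, then $P'=P$.*

*Proof.* Put $\varepsilon=5c_0(\rho/\lambda)^L$. Obtain $Q'$ from $Q$ by setting

$$\omega_k'=1+\varepsilon,\qquad\lambda_k'=\frac{\lambda}{1+\varepsilon},\qquad\lambda'_{k+1}=\lambda(1+\varepsilon),$$

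omitting the last change if $k=K$. For small $c_0$ this is a chain, and $|q_k-q_k'|\ge\varepsilon/5$. By (4), the only $R_{ij}$ with $i<j$ that change are the $R_{kj}$, and they change by at most $3\varepsilon\lambda^{j-k}$. Note that $R_{kj},R'_{kj}\ge1$.

Put $r_k=q_k/q_k'$ and $r_{kj}=R_{kj}/R'_{kj}$ for $k<j\le k+L$. Set all other $r_i$ and $r_{ij}$ equal to one. For small $c_0$, condition (16) holds. Let $P'$ be generated by $Q'$ and the propensity vector $\bar e\,t$ from Lemma 2. By (3) and (6),

$$E_{P'}s_S-E_Ps_S=\sum_{j>k+L}\Big(\frac{R'_{kj}}{R_{kj}}-1\Big)\,I(k,j\text{ are consecutive in }S)\,E_Ps_S.$$

The sum is empty if $L\ge K-k$. In general, each indicator is a signed sum of four indicators $I(S\cap J=\emptyset)$, where $J$ ranges over the intervals $(k,j)$, $[k,j)$, $(k,j]$ and $[k,j]$. The numbers $I(S\cap J=\emptyset)E_Ps_S$ are the moments of the law obtained from $P$ by setting the coordinates in $J$ to zero. Hence

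$$\|P-P'\|_{TV}\le6\varepsilon\sum_{m>L}\lambda^m\le\rho^L$$

for small $c_0$. ∎

For $\Gamma_0=1$, Theorem 1 holds with any $\gamma\in(\delta(\Gamma)/\lambda,1)$, and Proposition 1 shows that it fails for every $\gamma<\delta(\Gamma)/\lambda$. The proposition also shows that the exponent $\kappa$ cannot exceed $\log(\lambda/\delta(\Gamma))/\log(1/\delta(\Gamma))$. This bound is below one and tends to zero at the threshold.

## 6. Conclusions

For PU-ML data with chain-structured labels, dependence between the labels can take the place of a model for the propensity scores. Arbitrarily weak features can be selected with error control when the scores vary by a factor below $(1+\lambda)/(1-\lambda)$, and not when they may vary by more. Below the square root of this factor, selection and classification have uniform polynomial rates as the numbers of observations and labels grow.

Several questions remain open. The critical case $\Gamma=\Gamma^*$ is not covered. For $\sqrt{\Gamma^*}\le\Gamma<\Gamma^*$, we prove uniform error control and consistency under each propensity score, but not a uniform rate. The analysis assumes a known Markov structure for the labels and conditionally independent labelling. The method searches a finite but large class, and we do not know whether its guarantees can be attained in polynomial time.
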